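# Strong duality for non-monotone optimistic operators in stochastic shortest path problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Francis-Staite proved that the convex program behind extended value iteration (EVI) for Stochastic Shortest Path (SSP) problems has no duality gap, under assumptions on the divergence and the estimated model. This paper removes those assumptions and extends the theorem to the operators obtained by bounding the EVI exploration term by a norm. These operators need not be monotone and their programs need not be convex. We show that the gap is still zero, for every radius, and we characterise when the common value is finite.

This paper then settles Francis-Staite's conjecture on the $\ell_1$ operator. Its fixed point is unique when all policies are proper, and for almost all costs whenever the radii are positive. It can be computed exactly in polynomial time. The conjectured program and the conjectured convergence both fail on open sets of instances. We also decide uniqueness for the supremum norm, KL, $\chi^2$ and variance-weighted bounds.

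## 1 Introduction

This paper is about the optimisation programs behind optimistic planning in Stochastic Shortest Path (SSP) problems. In an SSP an agent pays for each action, moves at random between finitely many states, and tries to reach a goal at the least expected total cost.

With known transitions, the basic theory is due to Bertsekas and Tsitsiklis [2]. Bertsekas and Yu [3] treated cycles of zero cost by perturbing the costs, and Guillot and Stauffer [10] developed the linear programming view in the presence of such cycles.

With unknown transitions, optimistic algorithms such as that of Rosenberg et al. [14] plan with the most favourable model in a confidence set. They use the *extended value iteration* (EVI) of Jaksch et al. [11]. For finite horizons, Neu and Pike-Burke [13] used convex duality to replace the optimisation over models by an explicit bonus.

Francis-Staite [8] carried this approach to SSPs. The main theorem there, [8, Prop. 3.2], says that the EVI program and an occupancy measure program have the same value. It assumes a positively homogeneous divergence and a feasible estimated model, and its proof uses convexity and Slater's condition. The same paper then introduces explicit bonuses. For $\ell_1$ confidence sets with centres $\hat P$ and radii $\epsilon$ this gives

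$$(\hat U^{\dagger,0}x)_s=\min_a\Big\{c(s,a)+\big[\langle \hat P_{s,a},x\rangle-\epsilon(s,a)\max(x)\big]_+\Big\}. \tag{1.1}$$

This operator is not monotone, and the duality theorem does not cover it. Conjecture 4.2 of [8] makes three claims:

1. The operator has a unique fixed point.
2. This point is the unique maximiser of $\sum_s x_s$ subject to $x\le \hat U^{\dagger,0}x$.
3. In almost all cases, iteration finds it from every starting point.

In [8] a fixed point is shown to exist, and the conjecture is verified for one state, for $\epsilon=0$ and for $\epsilon\ge1$.

The closest other work keeps monotonicity or restricts the radii. Tarbouriech et al. [16] design their bonus so that the operator stays monotone. Derman et al. [5] penalise a discounted Bellman operator by a norm of the value vector, with radii small enough to give a monotone contraction. Kumar et al. [12] obtain a fractional dual formula and a bisection method for discounted robust problems, with radii small enough that all perturbed kernels are valid. We know of no earlier duality or uniqueness theorem covering (1.1) for arbitrary radii.

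### 1.1 Main results and layout

Section 2 defines one operator that includes both EVI and (1.1). Section 3 proves our main result, Theorem 3.5, which is strong duality for this operator with arbitrary compact confidence sets, non-negative costs and radii. The special case of zero bonus is [8, Prop. 3.2] without its assumptions.

Section 4 gives conditions for a unique fixed point and an exact polynomial-time algorithm. Section 5 examines the bounds of [8, §4] in turn. When all policies are proper, the outcome is as follows.

| Bound | Fixed point always unique | Always maximises $\sum_s x_s$ | Iteration |
|---|---|---|---|
| $\ell_1$, KL (Pinsker, Hoeffding), reverse KL | yes | no | can be unstable |
| Supremum norm | yes | yes | can be unstable |
| $\chi^2$, positive radii | yes | no | contraction |
| KL (cumulant), centred $\chi^2$, variance-weighted | no | n/a | n/a |

The instability examples are verified in Appendix A.

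## 2 SSPs with confidence sets and norm bounds

The states are $\mathcal S=\{1,\dots,N\}$, with a separate goal state. There is a set $\mathcal Z$ of $M$ state-action pairs $z=(s,a)$, at least one for each state, with costs $c(z)\ge0$. A transition row is an element of $\Delta=\{p\in\mathbb R^N_+:\sum_s p_s\le1\}$, and its missing mass goes to the goal. Vector inequalities and the positive part $[\cdot]_+$ are taken entrywise.

Each pair has a non-empty compact set $\mathcal P(z)\subseteq\Delta$. Put

$$h_z(x)=\min_{p\in\mathcal P(z)}\langle p,x\rangle .$$

This function is monotone, concave, positively homogeneous and Lipschitz. The EVI operator is $(\hat Ux)_s=\min_a\{c(s,a)+h_{s,a}(x)\}$.

In [8] the difference $h_z(x)-\langle\hat P_z,x\rangle$ is called $\mathrm{CB}_{\min}$. Each lower bound $\mathrm{CB}_{\min}\ge-b_z(x)$ gives an operator

$$(\hat U^{\dagger,0}x)_s=\min_a\big\{c(s,a)+[\langle\hat P_{s,a},x\rangle-b_{s,a}(x)]_+\big\}. \tag{2.1}$$

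To treat EVI and the norm bounds together, fix weights $\beta(z)\ge0$ and a compact set $\mathcal K\subset\mathbb R^N_+\setminus\{0\}$ such that each coordinate is positive for some member of $\mathcal K$. Let

$$\phi(x)=\max_{\mu\in\mathcal K}\langle\mu,x\rangle .$$

Then $\phi$ is monotone and sublinear, and the sets $\{x\ge0:\phi(x)\le R\}$ are compact and convex. Every $\ell_p$ norm has this form on $\mathbb R^N_+$.

**Definition 2.1.** For $m\in\mathbb R$ and $x\in\mathbb R^N$, let

$$(T_mx)_s=\min_a\big\{c(s,a)+[h_{s,a}(x)-\beta(s,a)m]_+\big\},\qquad Tx=T_{\phi(x)}x .$$

We call $h_z(x)-\beta(z)\phi(x)$ the *bracket* of $z$ at $x$.

Each $T_m$ is monotone, while $T$ need not be. Since $Tx\ge0$, all fixed points lie in $\mathbb R^N_+$. On that set we recover the following operators.

- With $\beta=0$, we get $\hat U$.
- With $\mathcal P(z)=\{\hat P_z\}$, $\beta=\epsilon$ and $\mathcal K$ the standard basis, we get (1.1). Taking $\beta$ to be a constant multiple of $\sqrt\epsilon$ gives the Pinsker and reverse KL bounds of [8]. It also gives the Hoeffding bound, with the goal counted in the span.
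- With $\mathcal P(z)=\{\hat P_z\}$, $\beta=\epsilon$ and $\mathcal K=\{\mathbf 1\}$, we get the supremum norm bound $b_z(x)=\epsilon(z)\|x\|_1$.

**Definition 2.2.** A *trap* is a non-empty set $W\subseteq\mathcal S$ such that, for every pair $z=(s,a)$ with $s\in W$, we have $\beta(z)=0$ and $\sum_{j\in W}p_j=1$ for all $p\in\mathcal P(z)$.

We say that *all policies are proper* if every matrix whose $s$-th row lies in $\bigcup_a\mathcal P(s,a)$, for each $s$, has spectral radius less than one.

There is no trap if all policies are proper. There is also none if all weights are positive, even when no row can reach the goal.

## 3 Strong duality

### 3.1 The primal and dual programs

Let $F=\{x:0\le x\le Tx\}$. The primal program is

$$v=\sup_{x\in F}\phi(x). \tag{P}$$

Its objective is the norm that appears in the bonus.

Let $\mathcal Z_0=\{z:\beta(z)=0\}$. For $\mu\in\mathcal K$ and $\mathcal Z_0\subseteq C\subseteq\mathcal Z$, let $\Gamma(\mu,C)$ be the infimum of $\sum_zq(z)c(z)$ over all $q\ge0$ and $\tilde P_z\in\mathcal P(z)$ such that

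$$\sum_aq(s,a)=\mu_s+\sum_{z\in C}q(z)\big(\tilde P_z(s)-\beta(z)\mu_s\big)\qquad\forall s\in\mathcal S. \tag{3.1}$$

An empty infimum is $+\infty$. The dual program is

$$\Gamma=\sup_{\mu,C}\Gamma(\mu,C). \tag{D}$$

Equation (3.1) is a flow constraint whose rows may have negative entries. We begin with weak duality.

**Lemma 3.1.** For each $x\in F$ there is $(\mu,C)$ with $\phi(x)\le\Gamma(\mu,C)$. Hence $v\le\Gamma$.

*Proof.* Choose $\mu$ with $\langle\mu,x\rangle=\phi(x)$. Let $C$ consist of the pairs with non-negative bracket at $x$. It contains $\mathcal Z_0$, because $x\ge0$. For each $z=(s,a)$ we have

$$x_s-1_C(z)\langle\tilde P_z-\beta(z)\mu,x\rangle\le c(z)\qquad\forall\tilde P_z\in\mathcal P(z).$$

Given a feasible $(q,\tilde P)$, multiply by $q(z)$ and sum over $z$. By (3.1) the left side becomes $\langle\mu,x\rangle$. ∎

For the reverse inequality we build dual solutions from a fixed point. One greedy policy will work for every $(\mu,C)$.

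**Lemma 3.2.** Suppose all costs are positive and $x=Tx$. For every $(\mu,C)$ there is a solution of (3.1) that uses at most one action in each state and has cost at most $\phi(x)$.

*Proof.* Put $m=\phi(x)$. Let $z_s$ be a pair attaining the minimum in $(Tx)_s$, and let $\tilde P_z$ attain $h_z(x)$. Define a substochastic matrix $Q$, by its rows, and vectors $\theta,\bar c$ by

$$Q_s=1_C(z_s)\tilde P_{z_s},\qquad\theta_s=1_C(z_s)\beta(z_s),\qquad\bar c_s=c(z_s).$$

Since $[u]_+$ is at least both $u$ and $0$,

$$\bar c\le(I-Q)x+m\theta. \tag{3.2}$$

We claim that there are $y\in\mathbb R^N_+$ and $t\ge0$ with

$$y^\top(I-Q)=t\mu^\top,\qquad t+\langle y,\theta\rangle=1. \tag{3.3}$$

If $Q$ has spectral radius less than one, take $y^\top=t\mu^\top\sum_{k\ge0}Q^k$ and choose $t>0$ to satisfy the second equation.

Otherwise the Perron–Frobenius theorem gives a non-zero $y\ge0$ with $y^\top Q=y^\top$. By (3.2), $m\langle y,\theta\rangle\ge\langle y,\bar c\rangle>0$. We can therefore rescale $y$ so that (3.3) holds with $t=0$.

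Set $q(z_s)=y_s$, and $q=0$ on all other pairs. Then (3.3) gives (3.1), and (3.2) gives

$$\langle y,\bar c\rangle\le t\langle\mu,x\rangle+m\langle y,\theta\rangle\le m. \qquad ∎$$

**Lemma 3.3.** The value $v$ is finite if and only if there is no trap.

*Proof.* If $W$ is a trap, then $r\mathbf 1_W\in F$ for all $r\ge0$, so $v=\infty$.

Conversely, take $x^k\in F$ with $\phi(x^k)\to\infty$, and let $u$ be a limit point of $x^k/\phi(x^k)$. Then $u\ge0$ and $\phi(u)=1$. Dividing the constraints by $\phi(x^k)$ and passing to the limit gives

$$u_s\le[h_z(u)-\beta(z)]_+\qquad\forall z=(s,a).$$

Let $W$ be the set on which $u$ attains its maximum, which is positive. For $s\in W$ and $p\in\mathcal P(z)$ we get $\max(u)\le\langle p,u\rangle-\beta(z)$. This forces $\beta(z)=0$ and $\sum_{j\in W}p_j=1$, so $W$ is a trap. ∎

The next lemma is an instance of Schaefer's method of a priori bounds [15].

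**Lemma 3.4.** If $v<\infty$, then $T$ has a fixed point.

*Proof.* Take $R>v$. The continuous map

$$x\mapsto\frac{R}{\max\{R,\phi(Tx)\}}\,Tx$$

sends $\{x\ge0:\phi(x)\le R\}$ into itself. By Brouwer's theorem it has a fixed point, which satisfies $x=tTx$ with $0<t\le1$. Then $x\in F$, so $\phi(x)<R$. If $t<1$ we would have $\phi(x)=R$. Hence $t=1$. ∎

**Theorem 3.5 (Strong duality).** For all data as in Section 2, the following hold.

1. We have $v=\Gamma$ in $[0,\infty]$. This value is finite if and only if there is no trap.
2. If there is no trap, some fixed point of $T$ is optimal for (P).
3. If there is no trap and all costs are positive, every fixed point is optimal for (P). The supremum in (D) is then attained, and the corresponding infimum is attained by a $q$ that uses at most one action in each state.

*Proof.* If there is a trap, then $v=\Gamma=\infty$ by Lemmas 3.3 and 3.1. Assume there is none.

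Suppose first that all costs are positive. A fixed point exists by Lemmas 3.3 and 3.4. For any fixed point $x$, Lemmas 3.2 and 3.1 give

$$\Gamma\le\phi(x)\le v\le\Gamma. \tag{3.4}$$

The pair $(\mu,C)$ from Lemma 3.1 and the corresponding $q$ from Lemma 3.2 attain this value.

For general costs we perturb as in [3]. Add $\delta\in(0,1]$ to every cost, and call the resulting values $v^\delta$ and $\Gamma^\delta$. There is still no trap, so there is a vector $x^\delta$ with

$$x^\delta=Tx^\delta+\delta\mathbf 1,\qquad\Gamma\le\Gamma^\delta=\phi(x^\delta)=v^\delta\le v^1<\infty .$$

These vectors are bounded. Any limit point $x$ as $\delta\to0$ satisfies $x=Tx$ and $\Gamma\le\phi(x)$. So (3.4) holds for this $x$. ∎

**Corollary 3.6.** For any non-empty compact confidence sets and non-negative costs,

$$\sup\Big\{\sum_sx_s: x\le\hat Ux\Big\}=\inf\Big\{\sum_zq(z)c(z):\ q\ge0,\ \tilde P_z\in\mathcal P(z),\ \sum_aq(s,a)=1+\sum_zq(z)\tilde P_z(s)\ \ \forall s\Big\}.$$

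*Proof.* Take $\beta=0$ and $\mathcal K=\{\mathbf 1\}$. Then $C=\mathcal Z$ is the only choice, so the right side is $\Gamma$. If $x\le\hat Ux$, then $[x]_+\le\hat U[x]_+$, so the left side is $v$. ∎

These are Programs A and B of [8]. The corollary needs no homogeneity, convexity, Slater point or feasibility of $\hat P$. This monotone case is close to the compact-action theory of [2, 3], and the main new content of Theorem 3.5 is the case $\beta\ne0$.

### 3.2 Interpretation of the dual as a ratio game

Suppose all policies are proper. Let $q$ satisfy (3.1), and put $t=1-\sum_{z\in C}q(z)\beta(z)$. Summing (3.1) over the states shows that $t\ge0$. If $t=0$, then $q\neq0$ and the rows used by $q$ keep all their mass on the states used by $q$, contrary to properness.

So we can make the Charnes–Cooper substitution [4] $y=q/t$, and Theorem 3.5 becomes

$$v=\sup_{\mu,C}\ \inf_y\ \frac{\sum_zy(z)c(z)}{1+\sum_{z\in C}y(z)\beta(z)} .$$

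Here $y$ ranges over the ordinary occupancy measures, for all policies and models, of the process that starts from $\mu$ and halts after paying for a pair outside $C$. One player chooses the start and the stopping rule, and the other chooses the policy and the model. The ratio resembles the Gittins index [9], which suggests the algorithm in Section 4.2.

## 4 Fixed points and their computation

### 4.1 Uniqueness

**Lemma 4.1.** Suppose all policies are proper. If $x\le T_mx$, $y\ge T_{m'}y$ and $m\ge m'$, then $x\le y$.

*Proof.* For each $s$, choose a pair $z$ attaining $(T_{m'}y)_s$ and a row $Q_s$ attaining $h_z(y)$. Then

$$x_s-y_s\le[\langle Q_s,x\rangle-\beta(z)m]_+-[\langle Q_s,y\rangle-\beta(z)m']_+\le\langle Q_s,[x-y]_+\rangle .$$

So $u=[x-y]_+$ satisfies $u\le Qu$, and hence $u\le Q^ku\to0$. ∎

**Theorem 4.2.**

1. If all policies are proper, $T$ has exactly one fixed point $x^*$. It is the greatest optimal solution of (P). When $\mathcal K=\{\mathbf 1\}$, it is the only optimal solution.
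2. If there is no trap, $T$ has exactly one fixed point for Lebesgue-almost every $c\in\mathbb R^M_+$.

*Proof.* In both parts a fixed point exists by Theorem 3.5.

For part 1, let $x,y$ be fixed points with $\phi(x)\ge\phi(y)$. Lemma 4.1 gives $x\le y$. As $\phi$ is monotone, $\phi(x)=\phi(y)$, and the lemma now gives $y\le x$.

By Theorem 3.5, $\phi(x^*)=v$. An optimal $x$ satisfies $x\le T_vx$, so $x\le x^*$ by Lemma 4.1. If the two vectors also have the same sum, they are equal.

For part 2, fix $c$ and let $G(x)=x-Tx$. The solutions of $G(x)=y$ are the fixed points for the costs $c(s,a)+y_s$. We use the following consequence of Rademacher's theorem and the area formula [7, Ch. 3]: for a Lipschitz map $G:\mathbb R^N\to\mathbb R^N$ and almost every $y$, the derivative of $G$ exists and is invertible at every point of $G^{-1}(y)$.

Take such a $y\ge0$, and suppose it has two preimages $x^1\ne x^2$. Let $G_\gamma$ be obtained by replacing each $\mathcal P(z)$ by $\gamma\mathcal P(z)$, where $0<\gamma<1$. Then $G_\gamma\to G$ locally uniformly as $\gamma\to1$.

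For small $r$, the closed balls of radius $r$ about $x^1$ and $x^2$ are disjoint, and

$$x\mapsto x-DG(x^i)^{-1}(G(x)-y)$$

sends the $i$-th ball to within $r/2$ of its centre. For $\gamma$ near one, the same map with $G_\gamma(x)$ in place of $G(x)$ sends that ball into itself. Brouwer's theorem then gives two solutions of $G_\gamma(x)=y$. This contradicts part 1, since all policies are proper for the scaled rows.

Finally, let $E$ be the set of costs with more than one fixed point. It is a projection of a $\sigma$-compact set, so it is measurable. By the preceding argument and Fubini's theorem, for almost every $y\ge0$ the set

$$E\cap\{c':c'(s,a)\ge y_s\ \ \forall (s,a)\}$$

is null. Letting such $y$ tend to zero shows that $E$ is null. ∎

**Example 4.1.** Exceptional costs do occur. Consider (1.1) with two states and all radii $1/4$. Each state has an action of cost $1$ leading to the goal, and state 2 also has a self-loop of cost $1/4$. Then $(1,u)$ is a fixed point for every $u\in[1/4,1]$.

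Here a proper policy exists and the improper policy has infinite cost. So the standing Assumption 2.1 of [8] does not by itself give uniqueness.

### 4.2 An exact algorithm

Assume for now that all policies are proper and that $\mathcal K$ is finite. Program (D) involves up to $2^M$ sets $C$. We show that it is enough to visit a chain of at most $M+1$ of them.

The operator $T_0$ has a fixed point $x(0)$, by Theorem 3.5 with $\beta=0$. For $m\ge0$, the operator $T_m$ maps the box $[0,x(0)]$ into itself, so it has a fixed point $x(m)$. By Lemma 4.1 this point is unique and non-increasing in $m$. The map $m\mapsto x(m)$ is bounded with closed graph, so it is continuous. Also $x(v)=x^*$, and therefore

$$m\le\phi(x(m))\iff m\le v. \tag{4.1}$$

For $z\notin\mathcal Z_0$, the function $m\mapsto h_z(x(m))-\beta(z)m$ is continuous and decreases strictly from a non-negative value to $-\infty$. Call its zero the *index* $\nu(z)$. Put $\nu=\infty$ on $\mathcal Z_0$.

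For $C\supseteq\mathcal Z_0$, define the closed convex set

$$F_C=\big\{(x,m)\ge0:\ x_s\le c(z)+1_C(z)\big(h_z(x)-\beta(z)m\big)\ \ \forall z=(s,a)\big\}.$$

It contains $(0,0)$ and has two further properties.

- **(a)** If $(x,m)\in F_C$, then $x\le T_mx$, so $x\le x(m)$ by Lemma 4.1.
- **(b)** If $\{\nu>m\}\subseteq C\subseteq\{\nu\ge m\}$, then $(x(m),m)\in F_C$. Indeed $h_z(x(m))-\beta(z)m$ is non-negative on $C$ and non-positive outside it.

For $z\notin C$, let

$$\nu_C(z)=\max\{m:(x,m)\in F_C,\ \beta(z)m\le h_z(x)\},$$

and let

$$w_C=\max_{\mu\in\mathcal K}\ \max\{m:(x,m)\in F_C,\ m\le\langle\mu,x\rangle\}.$$

By (a) and (4.1), these convex programs have compact feasible sets, and

$$\nu_C(z)\le\nu(z),\qquad w_C\le v. \tag{4.2}$$

The following procedure adapts the largest-remaining-index method of Varaiya, Walrand and Buyukkoc [18].

**Index algorithm for the fixed point of $T$**

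> **Require:** An instance with all policies proper and $\mathcal K$ finite.
> **Output:** The fixed point $x^*$.
> **Initialise:** $C\leftarrow\mathcal Z_0$.
> **Step 1.** Compute $w_C$, and $\nu_C(z)$ for each $z\notin C$.
> **Step 2.** If some $\nu_C(z)>w_C$, add to $C$ a pair maximising $\nu_C$ and return to Step 1.
> **Step 3.** Output a maximiser of $\sum_sx_s$ subject to $(x,w_C)\in F_C$.

**Theorem 4.3.** The algorithm outputs $x^*$ after solving at most $(M+1)(M+|\mathcal K|)+1$ convex programs.

*Proof.* Put $m_C=\max(\{v\}\cup\{\nu(z):z\notin C\})$. We show by induction that $\nu\ge m_C$ on $C$. This holds initially. Whenever it holds, (b) gives $(x(m_C),m_C)\in F_C$.

Suppose $m_C>v$. Then some $z\notin C$ has $\nu(z)=m_C$, and the point just found shows that $\nu_C(z)=m_C$. By (4.2), Step 2 adds a pair, and that pair has index $m_C$. This preserves the induction hypothesis.

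Suppose $m_C=v$. Then $(x^*,v)\in F_C$, so $w_C=v$. By (4.2) the algorithm passes to Step 3, and by (a) its output is $x^*$.

At most $M$ pairs are added, which gives the count. ∎

We can remove the properness assumption by a standard rounding argument for piecewise linear maps, as in Etessami and Yannakakis [6].

**Corollary 4.4.** Suppose $\mathcal P(z)=\{\hat P_z\}$, the set $\mathcal K$ is given as a finite list, all data are rational, and there is no trap. Then an exact fixed point of $T$ can be computed in polynomial time. In particular this holds for (1.1) with any $\hat P$ and any positive radii.

*Proof.* If all policies are proper, the programs in Theorem 4.3 are linear programs of polynomial size, and we are done.

In general, specify a maximising $\mu$, a weak sign for each bracket, and a minimising action in each state. The points of $\mathbb R^N_+$ consistent with these choices form a polyhedron $\Omega$ on which $T$ is affine. These polyhedra cover $\mathbb R^N_+$. The linear programs

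$$\max_{x\in\Omega\cap F}\sum_sx_s\qquad\text{and}\qquad\min_{x\in\Omega}\|Tx-x\|_\infty$$

have polynomial size. By Cramer's rule we can compute a polynomially bounded integer $L$ such that, for every $\Omega$, their finite optimal values have numerator and denominator at most $2^L$. As $F$ is bounded, $\|x\|_\infty\le2^L$ on $F$.

Scale all rows by $\gamma=1-2^{-2L-1}$, and compute the fixed point $x^\gamma$ of this proper instance. Then $x^\gamma\in F$ and

$$\|Tx^\gamma-x^\gamma\|_\infty\le(1-\gamma)2^L<2^{-L}.$$

For a polyhedron $\Omega$ containing $x^\gamma$, the second program must therefore have value zero. Solving it gives a fixed point. ∎

## 5 The individual bounds on $\mathrm{CB}_{\min}$

All examples in this section have one action per state, and $\hat P$ has spectral radius less than one. For such data the fixed point of $T$ is unique and lies between $0$ and $(I-\hat P)^{-1}c$. It therefore depends continuously on the data.

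### 5.1 The $\ell_1$-norm

Theorem 4.2 and Example 4.1 decide the first claim of the conjecture. They also show that the objective maximised by $x^*$ is $\max(x)$. The conjectured objective can be wrong by a factor arbitrarily close to $N$.

**Proposition 5.1.** Let $T$ be (1.1), with all policies proper, and let $\Sigma=\sup\{\sum_sx_s:x\le Tx\}$. Then $\Sigma\le N\sum_sx^*_s$. For each $N\ge2$ and $r<N$, there is a non-empty open set of instances on which $\Sigma>r\sum_sx^*_s$.

*Proof.* If $x\le Tx$ and $\max(x)\ge0$, then $[x]_+\in F$. Hence $\sum_sx_s\le Nv=N\max(x^*)$, which gives the upper bound.

Now take all radii equal to a small $\delta>0$. State 1 has cost $1$ and leads to the goal. Every other state has cost $\delta$, stays where it is with probability $1-\delta^2$, and otherwise leads to the goal.

Then $x^*=(1,\delta,\dots,\delta)$, since every bracket is negative there. With $m=1/(1+\delta)$ we have $\delta+(1-\delta^2-\delta)m=m$, so $m\mathbf 1$ is feasible. Thus

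$$\frac{\Sigma}{\sum_sx_s^*}\ge\frac{N}{(1+\delta)(1+(N-1)\delta)}\longrightarrow N\qquad(\delta\to0).$$

For $0<t<1$ the vector $tm\mathbf 1$ is strictly feasible. With the continuity of $x^*$, this gives an open set of examples. ∎

Iteration does converge when the radii are close to one another, even if they are not small.

**Proposition 5.2.** Suppose every pair reaches the goal with probability at least $\eta$, and all radii lie in $[\epsilon_1,\epsilon_2]$, where $\epsilon_2<1$ and $\epsilon_2-\epsilon_1<\eta$. Then (1.1) is a contraction in the norm

$$\|d\|=\max\{0,\max(d)\}-\min\{0,\min(d)\}.$$

*Proof.* Let $d=x-y$, $u=\max\{0,\max(d)\}$ and $l=\min\{0,\min(d)\}$. Then $e=\max(x)-\max(y)$ lies in $[l,u]$, and $\langle\hat P_z,d\rangle$ lies in $(1-\eta)[l,u]$.

Put $r_z=\langle\hat P_z,d\rangle-\epsilon(z)e$. Every entry of $Tx-Ty$ lies in the convex hull of $0$ and the numbers $r_z$. The result follows from

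$$|r_z|\le\max\{1-\eta,\epsilon_2\}\,(u-l),\qquad|r_z-r_{z'}|\le(1-\eta+\epsilon_2-\epsilon_1)(u-l). \qquad ∎$$

Oscillation was observed numerically in [8, Ex. A.3], where it was regarded as a special case. In fact it persists under perturbation, so the third claim of the conjecture is false. Damping does not repair the iteration.

**Proposition 5.3.** Let $\epsilon_0>0$. Each of the following holds on a non-empty open set of instances with positive costs, positive transition and goal probabilities, and radii in $(0,\epsilon_0)$.

1. For (1.1) with $N=2$, there is a ball of starting points from which the iterates do not converge.
2. For (1.1) with $N=3$ and any fixed sequence $\alpha_k\in(0,1)$, the iteration $x^{k+1}=(1-\alpha_k)x^k+\alpha_kTx^k$ converges to $x^*$ only from a null set of starting points.
3. The conclusion of part 2 holds for the supremum norm bound with $N=55$.

The proof is in Appendix A.

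### 5.2 Supremum norm

Here $\phi(x)=\sum_sx_s$. If $x\le\hat U^{\dagger,0}x$ and $x$ has a negative entry, then $[x]_+$ is feasible with a larger sum. So restricting to $x\ge0$ loses no optimal solution.

By Theorem 4.2, the analogues of the first two claims of the conjecture hold whenever all policies are proper. The fixed point can nevertheless be unstable, by Proposition 5.3.

### 5.3 $\chi^2$-divergence

The bound in [8, §4.5] is

$$b_z(x)=\Big(\epsilon(z)\sum_j\hat P_z(j)x_j^2\Big)^{1/2}.$$

The norm now depends on $z$, so Section 3 does not apply. However, taking the positive part removes the region in which the operator could expand distances.

**Theorem 5.4.** If all radii are at least $\epsilon_1\in(0,1]$, then (2.1) with the $\chi^2$ bound is a contraction in $\|\cdot\|_\infty$ with factor $\sqrt{1-\epsilon_1}$. No policy needs to be proper.

*Proof.* Fix $p=\hat P_z$ and $\epsilon=\epsilon(z)$. Put

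$$n(x)=\Big(\sum_jp_jx_j^2\Big)^{1/2},\qquad f(x)=[\langle p,x\rangle-\sqrt\epsilon\,n(x)]_+ .$$

Since $\langle p,x\rangle\le n(x)$, we have $f=0$ if $\epsilon\ge1$. Assume $\epsilon<1$. Where $f>0$ we have $n>0$, so $f$ is smooth there. The Cauchy–Schwarz inequality gives

$$\|\nabla f\|_1^2=\Big(\sum_jp_j\Big|1-\frac{\sqrt\epsilon\,x_j}{n}\Big|\Big)^2\le\sum_jp_j\Big(1-\frac{\sqrt\epsilon\,x_j}{n}\Big)^2\le1-\frac{2\sqrt\epsilon\,\langle p,x\rangle}{n}+\epsilon\le1-\epsilon .$$

The last step uses $\langle p,x\rangle>\sqrt\epsilon\,n$.

If $f(x)>f(y)$, follow the segment from $x$ towards $y$ until $f$ first equals $f(y)$. Before that point $f$ is positive, so $f(x)-f(y)\le\sqrt{1-\epsilon}\,\|x-y\|_\infty$. Adding costs and minimising over actions preserves this bound. ∎

**Example 5.1.** This operator need not be monotone, and its fixed point need not maximise the sum. Let states 1 and 2 lead to the goal at costs $1$ and $1/10$. Let forty further states move to these two with probabilities $1/10$ and $9/10$. Take all radii to be $1/4$.

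At the fixed point, each of the forty states has $f=0.19-\frac12\sqrt{0.109}<1/40$. Lowering $x_1$ to $1/10$ raises $f$ to $1/20$. This loses $9/10$ in the first coordinate and allows a total gain of more than $1$ in the others.

### 5.4 Bounds involving the variance

Write $\bar x=\langle\hat P_z,x\rangle$ and $\hat V_z(x)=\sum_j\hat P_z(j)(x_j-\bar x)^2$. Let $R_z(x)$ be the largest value of $|x_j-\bar x|$ on the support of $\hat P_z$. The remaining bounds of [8, §4] are the centred $\chi^2$ bound, the KL cumulant bound and the variance-weighted bound. They are, respectively,

$$\sqrt{\epsilon\hat V_z(x)},\qquad\inf_{\lambda>R_z(x)}\Big\{\frac{\hat V_z(x)}\lambda+\lambda\epsilon\Big\},\qquad\sum_j\sqrt{\epsilon\hat P_z(j)}\,|x_j| .$$

**Proposition 5.5.** For each of these bounds, (2.1) can have more than one fixed point, even when all costs and all transition and goal probabilities are positive.

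*Proof.* For the first two bounds, take $\epsilon=4/9$ and $\epsilon=1/9$ respectively. State 1 has cost $1$ and leads to the goal. State 2 has cost $0.07$ and row $(0.1,0.9)$.

At $x=(1,u)$ with $0\le u\le0.4$, state 2 has $\hat V=0.09(1-u)^2$ and $R=0.9(1-u)$. Both bounds equal $0.2(1-u)$, so

$$(\hat U^{\dagger,0}x)_2=0.07+[1.1u-0.1]_+ .$$

The difference $u-(\hat U^{\dagger,0}x)_2$ equals $-0.07$, $0.01$ and $-0.01$ at $u=0$, $0.2$ and $0.4$. Also $x_1-(\hat U^{\dagger,0}x)_1=x_1-1$.

For small $r$, the Poincaré–Miranda theorem therefore gives a fixed point in the interior of each of

$$[1-r,1+r]\times[0,0.2]\qquad\text{and}\qquad[1-r,1+r]\times[0.2,0.4].$$

The sign conditions on the sides are strict, so they survive a small perturbation making all probabilities positive. Counting the goal in the support does not change $R$ for state 2, because $\bar x<x_1-\bar x$ on these boxes.

For the third bound, take unit costs, $\epsilon=1/225$, and two groups of $810$ states. Each state stays where it is with probability $0.81$, and moves to each state of the other group with probability $1/8100$. On non-negative vectors that are constant on each group, the operator is

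$$(u,w)\mapsto\Big(1+\big[\tfrac34u-\tfrac12w\big]_+,\ 1+\big[\tfrac34w-\tfrac12u\big]_+\Big).$$

Both $(2,1)$ and $(1,2)$ are fixed, and no argument of $[\cdot]_+$ vanishes at either. Near each of them the full operator is affine, with eigenvalues $3/4$ and $0$. Both fixed points therefore persist when the zero probabilities are made slightly positive. ∎

## 6 Conclusion

Strong duality for optimistic SSP planning extends beyond monotone operators and convex programs. It holds whenever the bonuses are multiples of one monotone norm and that norm is the objective. The same structure gives uniqueness for proper or generic trap-free instances, and an exact algorithm that works even when iteration fails.

The $\chi^2$ bound lies outside this class but always gives a contraction for positive radii. The variance bounds need not determine a unique value vector. We have studied planning only, and the regret of learning algorithms built on these operators remains to be analysed.

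## References

[1] D. Antrobius and S. Zhang. On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874, 2026.

[2] D. P. Bertsekas and J. N. Tsitsiklis. An analysis of stochastic shortest path problems. *Math. Oper. Res.* 16, 1991.

[3] D. P. Bertsekas and H. Yu. Stochastic shortest path problems under weak conditions. Report LIDS-2909, MIT, 2013, revised 2016.

[4] A. Charnes and W. W. Cooper. Programming with linear fractional functionals. *Naval Res. Logist. Quart.* 9, 1962.

[5] E. Derman, M. Geist and S. Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. *NeurIPS*, 2021.

[6] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39, 2010.

[7] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[8] K. Francis-Staite. Convex duality for stochastic shortest path problems in known and unknown environments. arXiv:2208.00330, 2022.

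[9] J. C. Gittins. Bandit processes and dynamic allocation indices. *J. Roy. Statist. Soc. B* 41, 1979.

[10] M. Guillot and G. Stauffer. The stochastic shortest path problem: a polyhedral combinatorics perspective. arXiv:1702.03186, 2017.

[11] T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.* 11, 2010.

[12] N. Kumar, A. Gupta, M. M. Elfatihi, G. Ramponi, K. Y. Levy and S. Mannor. Dual formulation for non-rectangular $L_p$ robust Markov decision processes. arXiv:2502.09432, 2025.

[13] G. Neu and C. Pike-Burke. A unifying view of optimism in episodic reinforcement learning. *NeurIPS*, 2020.

[14] A. Rosenberg, A. Cohen, Y. Mansour and H. Kaplan. Near-optimal regret bounds for stochastic shortest path. *ICML*, 2020.

[15] H. Schaefer. Über die Methode der a priori-Schranken. *Math. Ann.* 129, 1955.

[16] J. Tarbouriech, R. Zhou, S. S. Du, M. Pirotta, M. Valko and A. Lazaric. Stochastic shortest path: minimax, parameter-free and towards horizon-free regret. *NeurIPS*, 2021.

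[17] J. J. Tyson and H. G. Othmer. The dynamics of feedback control circuits in biochemical pathways. *Progr. Theor. Biol.* 5, 1978.

[18] P. Varaiya, J. Walrand and C. Buyukkoc. Extensions of the multiarmed bandit problem: the discounted case. *IEEE Trans. Automat. Control* 30, 1985.

## Appendix A Proof of Proposition 5.3

In each case we give an instance on the boundary of the parameter space and check that its behaviour survives all small admissible perturbations. These perturbations include an open set of instances with strictly positive data.

### A.1 An attracting two-cycle

For small $\delta\in(0,1/4]$, take

$$\hat P=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\epsilon=(2\delta,\delta),\qquad c=(3\delta-2\delta^2,\,0).$$

Let $x=(1,\,2\delta-\delta^2)$ and $y=(3\delta-2\delta^2,\,1-\delta)$. Then $x_1>x_2$ and $y_2>y_1$.

The brackets at $x$ are $-\delta^2$ and $1-\delta$. Those at $y$ are $(1-\delta)(1-2\delta)$ and $2\delta-\delta^2$. Hence $Tx=y$ and $Ty=x$. No bracket vanishes, so for small $d$,

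$$T^2(x+d)=x+(1-\delta)d_1\,(1-2\delta,\,-\delta).$$

A small closed $\|\cdot\|_\infty$-ball $X$ about $x$ therefore satisfies $T^2X\subset\operatorname{int}X$ and $TX\cap X=\emptyset$. By compactness both relations persist under small changes of the data. An orbit starting in $X$ alternates between two disjoint compact sets, so it does not converge. This proves part 1.

### A.2 Instability for all step sizes

We use a chain with negative feedback, a classical source of instability [17]. Antrobius and Zhang [1] use a related rank-one effect for temporal difference learning.

Arrange the states in layers $1,\dots,L$, with one state in each layer below the top. Treat the goal as layer $0$. Each state stays where it is with probability $1-\delta$ and moves down one layer with probability $\delta$. The radius is $\kappa\delta$ in layer 1 and zero elsewhere.

Let $x^*_s$ be the layer number of $s$. Give layer 1 the cost $\delta(1+\kappa\phi(x^*))$ and all other states the cost $\delta$. For fixed $\kappa$ and small $\delta$, the vector $x^*$ is a fixed point at which all brackets are positive.

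In both cases below, $\phi(x)=\langle\mu,x\rangle$ near $x^*$ for a single $\mu$, so $T$ is affine there. Let $u$ have entry $\omega^{-j}$ on layer $j$. Substitution shows that $u$ is an eigenvector of $DT(x^*)$, with eigenvalue $\lambda=1+\delta(\omega-1)$, provided that

$$1+\kappa\langle\mu,u\rangle=0. \tag{A.1}$$

- For (1.1), take three layers of one state each and $\kappa=27$. Then (A.1) reads $\omega^3=-27$, which has a root with real part $3/2$.
- For the supremum norm bound, take layers of sizes $1,1,1,52$. Then (A.1) reads $\omega^4/\kappa+\omega^3+\omega^2+\omega+52=0$. The cubic part is $(\omega+4)(\omega^2-3\omega+13)$, which has a root with real part $3/2$. By Rouché's theorem, for large fixed $\kappa$ the quartic has a root with real part greater than one.

In both cases $\operatorname{Re}\lambda>1$. Choose $\delta$ so small that, for every $s$ and every $\mu\in\mathcal K$, the $s$-th entry of $\hat P_s-\epsilon(s)\mu$ exceeds the sum of the absolute values of its other entries. All these properties persist under small changes of the data, since the fixed point moves continuously.

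For $0<\alpha<1$, the map $(1-\alpha)I+\alpha T$ has finitely many affine pieces. Each has a strictly diagonally dominant, and hence invertible, matrix. So preimages of null sets under this map are null.

Let $\ell$ be a complex left eigenvector for $\lambda$. If $x^k\to x^*$, then for all large $k$,

$$|\ell(x^{k+1}-x^*)|=|1+\alpha_k(\lambda-1)|\,|\ell(x^k-x^*)|\ge|\ell(x^k-x^*)| .$$

This forces $\ell(x^k-x^*)=0$ for some $k$. That equation defines a proper affine subspace of $\mathbb R^N$. Hence $x^0$ lies in a countable union of null sets, which proves parts 2 and 3. ∎
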